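# On the Number of Slab Sets in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** A slab set of a point set is a subset cut out by the region between two parallel nonvertical planes. Slab sets of a prescribed size $h$ are the candidate inlier sets of trimmed regression estimators, such as least trimmed squares (LTS) and least trimmed absolute residuals (LTA). For $n$ points in $\mathbb{R}^3$, counting them reduces to $O(n^2)$ instances of the planar $k$-level problem, but no bound for that problem can yield less than $n^3e^{\Omega(\sqrt{\log n})}$. We show that the number is nevertheless $O(n^3\log^{27}n)$ for every $h$. With $k=n-h\ge1$ outliers it is $O(n^2k\log^{27}(k+1))$, which is tight up to the logarithmic factor for $2\le k\le n/2$. For points in general position in $\mathbb{R}^3$, we obtain exact real-RAM algorithms for LTS and LTA that use $n^3\log^{O(1)}n$ time and linear space.

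**Keywords** Slab sets · Levels in arrangements · Overlays · Robust estimation · Least trimmed squares estimator

## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb{R}^3$, each written as $p=(x_p,y_p)$ with $x_p\in\mathbb{R}^2$. A *slab* is the closed region between two parallel nonvertical planes. An *$h$-slab set* is an $h$-element set obtained by intersecting $P$ with a slab. The LTS estimator is the plane that minimizes the sum of the $h$ smallest squared vertical residuals, and the LTA estimator does the same for absolute residuals. Either can be found by fitting a plane to every $h$-slab set and keeping the best fit.

The term "slab set" comes from Mount, Netanyahu, Piatko, Silverman, and Wu [13]. (They also allow boundary points to be dropped, which makes no difference in general position when $h\ge4$.) In the plane they follow Edelsbrunner and Souvaine [7] and list the $h$-slab sets in $O(n^2)$ time. In $\mathbb{R}^3$ they generate the $O(n^4)$ slab sets of all sizes and discard those of the wrong size. This suggests a question that we have not found in the literature: *how many slab sets can have the right size?*

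The average over $h$ is $O(n^3)$, but such averages can mislead. The average number of $k$-element subsets cut off from a planar set by a line is $O(n)$, yet Tóth [18] constructed sets with $ne^{\Omega(\sqrt{\log n})}$ of them for a single $k$. This planar problem appears inside ours. If one boundary plane of a slab rotates about two points of $P$, the other traces a level in a line arrangement. Dey's $O(n^{4/3})$ bound on levels [6] therefore gives $O(n^{10/3})$ slab sets, and a recent power saving [14] lowers the exponent by an unspecified constant. By Tóth's construction, bounding the levels one at a time can never give less than $n^3e^{\Omega(\sqrt{\log n})}$.

We show that these levels cannot all be complex at once. (See Table 1. The notation $\widetilde O$ hides factors $\log^{O(1)}n$.) In Sect. 2 we prove the main estimate, which concerns two arbitrary generic families of affine functions (Theorem 1). In Sect. 3 we deduce a bound on overlays of levels (Theorem 2) and nearly matching bounds for slab sets (Theorem 3). In Sect. 4 we give the resulting algorithms (Theorem 4).

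**Table 1** Results for $n$ points in $\mathbb{R}^3$. The algorithms assume general position and $4\le h<n$, and they use $O(n)$ space.

| Quantity | Upper bound | Worst-case lower bound | Theorem |
|---|---|---|---|
| $h$-slab sets | $O(n^3\log^{27}n)$ | $\Omega(n^3)$ for $h=\lceil n/2\rceil$ | 3 |
| $(n-k)$-slab sets, $k\ge1$ | $O(n^2k\log^{27}(k+1))$ | $\Omega(n^2k)$ for $2\le k\le n/2$ | 3 |
| Time for exact LTS and LTA | $\widetilde O(n^3)$ | | 4 |

The running time improves on the $O(n^4)$ bound of [13] (see also [9]). For LTA it matches the conditional lower bound of [13] up to logarithmic factors when $h$ and $n-h$ are both $\Omega(n)$. Cubic bounds were known for least median of squares [3], and for the number of candidate sets in penalized LTS, where the slab's height is fixed instead of its cardinality [12].

The closest earlier work is Dey's proof [6], which combines concave chains, their common tangents, and the crossing lemma. Its extension to several levels [2] gives Theorem 1, without logarithms, when the two families depend on different single variables. Our Lemma 4 is a variant of Lovász's lemma [10] and Dey's tangent argument. The new steps are to compare chains that come from *different* line arrangements, and to show that almost all of a large configuration consists of grids in which this comparison is possible. Theorem 2 may be viewed as a counterpart, for all levels of planes together, of the overlay theorem for envelopes [1].

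## 2 Crossings with a Given Gap

Let $R$ and $B$ be sets of at most $n$ affine functions on $\mathbb{R}^2$, called *red* and *blue*, where $n\ge2$. Two functions of one color agree on a line. We give the line that color and identify it with the pair. The input is *generic* if no two of these lines are parallel, and three are concurrent only when they come from three functions of one color. Such a point is an *event* on each of the three lines. A *crossing* is the intersection of a red line and a blue line.

The *rank* of a function at a point is the number of functions of its color that are strictly smaller there. The rank of a line at one of its points is the common rank of its two functions. Along a line, the rank changes only at events, and then by one. The *gap* of a crossing is the rank of its blue line minus that of its red line.

**Theorem 1** *For generic $R$ and $B$ and any integer $h$, there are $O(n^3\log^{27}n)$ crossings of gap $h$.*

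We may assume that $h$ is the most frequent gap, occurring $X$ times. Subtract $h$ from all blue ranks, after which the colors play symmetric roles. A crossing is *$t$-close* if its two ranks differ by at most $t$, and *matched* if they are equal. There are $X$ matched crossings and at most $(2t+1)X$ that are $t$-close.

Let $L=\lceil c_0\log n\rceil$ for a large absolute constant $c_0$. Let $s\ge L$ be a parameter to be fixed at the end. Implicit constants never depend on $s$.

We will delete matched crossings, at successively larger scales, until each line retains only $O(sn)$ of them. Sections 2.1 and 2.2 organize the crossings at one scale into grids. Section 2.3 shows that few deletions are needed within a grid, and Sect. 2.4 adds up the losses.

### 2.1 Grids

Let $\mathcal F$ be a set of $N\le n^3$ closed segments on the red and blue lines, with no endpoint lying on another segment. Suppose that $U$ pairs of the same color intersect, and that $Y$ pairs of different colors intersect. The latter intersections are the *crossings of $\mathcal F$*.

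**Lemma 1** *Let $g\ge L$ be an integer. The segments can be cut into closed pieces, each regular or irregular, and the regular pieces can be partitioned into grids, so that the following hold.*

(i) *Each piece contains at most $g$ crossings of $\mathcal F$. A subsegment containing at most $g$ crossings of $\mathcal F$ meets at most $3L$ regular pieces of its segment.*

(ii) *The pieces of a grid lie on distinct lines, and each red piece crosses each blue piece at a point interior to both. Every crossing of $\mathcal F$ that lies on no irregular piece arises in this way.*

(iii) *There are $O(L^2Y/g^2)$ grids and $O(LN+L^2U/g+L^2Y/g^2)$ irregular pieces.*

*Proof* Choose each segment independently with probability $\pi=L/g$, and cut every segment where it meets another segment that was chosen. There are $O(N^3)$ combinatorially distinct subsegments. By Chernoff and union bounds, both of the following hold with probability at least $9/10$:

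- The interior of each piece meets at most $g-2$ other segments.
- Each subsegment with at most $g$ crossings meets at most $2L$ chosen segments of the other color.

The chosen segments form a plane graph. Call a face *good* if it is a convex quadrilateral with sides of alternating colors, and *bad* otherwise. A piece of an unchosen segment is *regular* if it traverses a good face between the interiors of the two sides of the other color. The regular pieces in one face form a grid. Assertions (i) and (ii) follow.

Let $N',U',Y'$ be the analogues of $N,U,Y$ for the chosen segments. Their expectations are $\pi N,\pi^2U,\pi^2Y$. Counting corners shows that there are at most $Y'$ good faces.

We next bound the total boundary length of the bad faces, where the length $|\varphi|$ of a face $\varphi$ is measured in edges. We may suppose $N'>0$. Endpoints have degree one and all other vertices have degree at least four, so Euler's formula gives
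$$\sum_{\varphi}(|\varphi|-4)\le\sum_v(4-\deg v)\le6N'.$$
At most $2N'+4U'$ faces are incident to an endpoint or to an intersection of segments of the same color. For these we use $|\varphi|\le3(|\varphi|-4)+12$. Every other face is a convex polygon with sides of alternating colors. If it is bad, then $|\varphi|\ge6$, and so $|\varphi|\le3(|\varphi|-4)$. Good faces contribute zero to the displayed sum. Hence the bad faces have total length $O(N'+U')$.

An irregular piece is of one of four kinds.

- It lies on a chosen segment. There are $O(N'+U'+Y')$ such pieces.
- It contains an endpoint of its segment. There are at most $2N$.
- It ends on another chosen segment of its own color. The expected number is $O(\pi U)$.
- It is none of the above, and so traverses a bad face between the interiors of two edges. Each edge is crossed by at most $g$ segments, so there are $O(g(N'+U'))$.

By Markov's inequality, some outcome satisfies (iii) as well. □

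### 2.2 Windows

Fix an integer scale $m$ with $s<m\le8n$. Cut every line at every $\lceil m/s^4\rceil$-th event. Shrink each resulting open interval to a bounded closed *segment* whose interior retains all the interval's intersections with other lines. There are $O(s^4n^3/m)$ segments, and at most $n^3$. Each contains fewer than $m/s^4$ events, so its rank varies by less than $m$.

*Window $i$* is the range of ranks $[im,(i+1)m)$. A matched crossing belongs to the window containing its rank. A segment is *central for $i$* if it attains a rank in window $i$. Let $\mathcal F_i$ consist of the segments that are central for one of $i-2,\dots,i+2$. A segment is central for at most two windows and belongs to at most six families. Two further properties are immediate:

- Ranks attained by segments of $\mathcal F_i$ differ by less than $7m$.
- Every $m$-close crossing on a segment central for $i$ is a crossing of $\mathcal F_i$.

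Apply Lemma 1 to each $\mathcal F_i$ with $g=m^2$. A piece obtained from $\mathcal F_i$ is *central* if its segment is central for $i$.

**Lemma 2** *Over all windows, there are $O(L^2X/m^3)$ grids and $O(Ls^4n^3/m+L^2X/m^3)$ irregular pieces.*

*Proof* Let $N_i,U_i,Y_i$ be the parameters of $\mathcal F_i$. We have $\sum N_i=O(s^4n^3/m)$ and $\sum Y_i=O(mX)$. Since $L\le s$, it suffices to prove $\sum U_i=O(n^3m)$.

We count pairs of lines of one color whose ranks differ by at most $7m$ where they meet. Only $O(n^3)$ pairs share a function. For the others, fix the line $\{f,f'\}$ of smaller rank. Restrict the remaining functions of its color to this line and subtract $f$. In the resulting line arrangement, we are counting vertices above the horizontal axis that are separated vertically from it by at most $7m$ lines. By the zone theorem [4], any $r$ lines have $O(r)$ vertices with no separating line. The Clarkson–Shor technique [5] then gives $O(nm)$ vertices. Summing over the $O(n^2)$ fixed lines proves the claim. □

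Let $b$ be a central blue piece of $\mathcal F_i$. Call a red function *active on $b$* if its rank lies in $[(i-1)m,(i+2)m]$ at some point of $b$ that is not a crossing.

**Lemma 3** *At most $8m$ red functions are active on $b$.*

*Proof* Fix a point of $b$ that is not a crossing. At most $5m+1$ functions have rank in $[(i-2)m,(i+3)m]$ there. Any other active function passes through all of window $i-2$ or all of window $i+2$. It therefore takes part in at least $m$ crossings of $\mathcal F_i$ on $b$. There are at most $m^2$ such crossings, each involving two red functions, so there are at most $2m$ such functions. □

### 2.3 Crowded Pieces

Continue to let $b$ be a central blue piece, and parametrize its line by $\tau\in\mathbb{R}$. The graphs of the red functions over this line form a line arrangement, the *section* of $b$. Each red pair $e$ has a vertex in the section. Let $S_b(e)$ be the set of red functions passing strictly below that vertex.

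Two disjoint red pairs $e,e'$ *interlock in $b$* if
$$|S_b(e)\cap e'|=|S_b(e')\cap e|=1.$$
Under point–line duality the pairs become straight edges, and two pairs interlock exactly when their edges cross. A nonempty set $O$ of red pairs *pins $e$ in $b$* if
$$\max_{o\in O}|S_b(o)\cap e|=1.$$
Both notions depend only on the sets $S_b(\cdot)$, which will let us carry them from one section to another.

Let $E_b$ be the set of red pairs that have a matched crossing in the interior of $b$.

**Lemma 4** *The following hold in the section of $b$.*

(i) *Any set $O$ of red pairs pins at most $34m$ members of $E_b$.*

(ii) *$E_b$ can be partitioned into at most $9m$ chains with the following properties. Any red pair interlocks with at most two members of a chain. If it interlocks with a member of a subset $O$ of a chain, then $O$ pins it.*

*Proof* Traverse the interior of $b$, and let $\Lambda(\tau)$ be the set of active red functions whose rank is at most that of $b$. At a matched crossing, one function $f$ leaves $\Lambda$ and another function $f'$ enters, and $f'<f$ from then on. Otherwise $\Lambda$ changes only at the fewer than $m$ events of $b$, by at most one element each time.

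For (i), identify $O$ with its set of vertices. A pinned pair has a vertex of $O$ strictly above exactly one of its lines. This vertex lies strictly to the right or to the left of the pair's own vertex. By symmetry it suffices to bound the first case by $17m$.

Let $A(\tau)$ be the set of active functions that pass strictly below some vertex of $O$ with abscissa greater than $\tau$. Put
$$\Phi(\tau)=|A(\tau)\cap\Lambda(\tau)|.$$
If both sets change at the same $\tau$, update $A$ first. At a matched crossing, $f\in A$ implies $f'\in A$, so the exchange does not decrease $\Phi$. If the pair is pinned from the right, then $f'\in A$. Also $f\notin A$, since otherwise a vertex of $O$ would lie above both lines. Such an exchange increases $\Phi$ by one.

The set $A$ only shrinks, which decreases $\Phi$ by at most $8m$ in total. Events decrease it by at most $m$. Since $0\le\Phi\le8m$, there are at most $17m$ increases.

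For (ii), put a token on each initial element of $\Lambda$. Pass it from $f$ to $f'$ at each exchange, and create or remove tokens at events as needed. At most $9m$ tokens are used. Each traces a concave polygonal path, and the pairs at its breakpoints form a chain. The dual edges of a chain form a convex path, which another edge can cross at most twice.

Suppose that $e$ interlocks with $e'\in O$. The line $\ell$ through their two vertices lies in both double wedges. Hence, at every abscissa,
$$\min_{f\in e'}f\le\ell\le\max_{f\in e}f.$$
By concavity, every vertex of the chain lies on or below $\min_{f\in e'}f$. None is therefore strictly above both lines of $e$. The vertex of $e'$ is above exactly one, so $O$ pins $e$. □

We use Székely's crossing lemma [16]: a drawing of a multigraph with $M$ vertices, $x$ edges, and edge multiplicity at most $D$ has $\Omega(x^3/(DM^2))$ crossings, unless $x=O(DM)$.

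**Lemma 5** *Let $Z$ be a set of matched crossings of window $i$ formed by the pieces of one grid of $\mathcal F_i$. Suppose that each piece contains at most $D=8sm$ members of $Z$. Call a piece crowded if it contains at least $sm/(6L)$. Then $O(L^2m^3/s)$ members of $Z$ lie on crowded pieces.*

*Proof* By symmetry we consider only crowded blue pieces. Suppose that there are $\beta\ge1$ of them, and let $Z'$ be the set of $x$ members that they contain. Then $\beta\le6Lx/(sm)$. Write a member as $(e,b)$, where $e$ is its red pair and $b$ its blue piece. Both of its pieces are central.

Fix a crowded blue piece $b_0$. Every red piece used by $Z'$ crosses $b_0$ and is central, so its two functions are active on $b_0$. Thus $Z'$ defines a multigraph with at most $8m$ vertices, $x$ edges, and multiplicity at most $D$. Draw it in the dual of the section of $b_0$, with parallel edges running side by side.

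First suppose that $x=O(Dm)$. Lemma 4 shows that only $O(m^2)$ pairs of members of $E_{b_0}$ interlock in $b_0$. The crossing lemma then gives $|E_{b_0}|=O(m^{4/3})$. Since $b_0$ is crowded, $s=O(Lm^{1/3})$. Consequently $x=O(sm^2)=O(L^2m^3/s)$, as required.

Otherwise, let $I$ be the number of ordered pairs of members of $Z'$ whose red pairs interlock in $b_0$. The crossing lemma gives
$$I=\Omega\big(x^3/(Dm^2)\big).\tag{1}$$

To bound $I$ from above, say that $z=(e,b)$ *disturbs* $z'=(e',b')$ if a function of $e$ is the third function of an event on the red piece of $z'$. That piece has fewer than $m/s^4$ events, and each function occurs in at most $8mD$ members of $Z'$. Hence the number $W$ of ordered pairs in which $z$ disturbs $z'$ satisfies
$$W\le8xm^2D/s^4.$$
The red piece of $z'$ crosses every blue piece of the grid. Therefore, if $z$ does not disturb $z'$, the set $S_c(e')\cap e$ is the same for all crowded blue pieces $c$.

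From the pairs $(z,z')$ counted by $I$, discard the at most $2W$ in which either member disturbs the other. In each remaining pair, $e$ and $e'$ interlock in $b'$. Partition the members of $Z'$ on each crowded piece according to the chains of Lemma 4(ii). This produces at most $9m\beta$ groups. Charge $(z,z')$ to $(z,O)$, where $O$ is the group of $z'$. Each $(z,O)$ is charged at most twice, and if it is charged, then the red pairs of $O$ pin $e$ in $b'$.

For at most $W$ choices of $(z,O)$ does $z$ disturb a member of $O$. For every other charged choice, the red pairs of $O$ also pin $e$ in $b$. By Lemma 4(i), this happens at most $34m$ times for each $b$ and $O$. Thus
$$I\le4W+2\cdot34m\cdot\beta\cdot9m\beta=O\left(\frac{xm^2D}{s^4}+\frac{L^2x^2}{s^2}\right).\tag{2}$$
Comparing (1) and (2) gives $x=O(L^2Dm^2/s^2)=O(L^2m^3/s)$, whichever term of (2) is larger. □

### 2.4 Thinning the Crossings

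Call a set $Z$ of matched crossings *$m$-sparse* if the following holds on every red or blue line: an interval containing at most $m^2$ crossings that are $8m$-close contains at most $sm$ members of $Z$. Close crossings are always counted in the original configuration.

**Lemma 6** *Let $m$ be a power of $8$ with $8\le m\le8n$. Any $(m/8)$-sparse set $Z$ can be made $m$-sparse by deleting $O(Ls^5n^3+L^4X/s)$ members.*

*Proof* If $m\le s$, then $Z$ is already $m$-sparse, since $m^2\le sm$. Otherwise construct the segments, pieces, and grids of Sect. 2.2.

An interval with at most $m^2$ crossings that are $m$-close splits into at most $64$ intervals with at most $(m/8)^2$ each. It therefore contains at most $8sm$ members of $Z$. In particular, this holds for every central piece. We delete members in three steps.

1. Delete the members on any initial or final portion of a segment that contains at most $m^2$ crossings that are $m$-close. This costs at most $16sm$ per segment.
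2. For each $i$, delete the members of window $i$ on irregular pieces of $\mathcal F_i$. A piece containing such a member is central, so this costs at most $8sm$ per irregular piece.
3. Every remaining member of window $i$ is formed by a grid of $\mathcal F_i$. Apply Lemma 5 to these members in each grid, and delete those on crowded pieces.

By Lemmas 2 and 5, the number deleted is
$$O\left(sm\left(\frac{Ls^4n^3}{m}+\frac{L^2X}{m^3}\right)+\frac{L^2X}{m^3}\cdot\frac{L^2m^3}{s}\right).$$
Since $m>s$, this is within the stated bound.

Now let $J$ be an interval with at most $m^2$ crossings that are $8m$-close, and suppose that it contains a survivor. By Step 1, $J$ lies within one segment. That segment is central for at most two windows. For each such window $i$, the interval $J$ contains at most $m^2$ crossings of $\mathcal F_i$, so it meets at most $3L$ regular pieces of the segment. Each has fewer than $sm/(6L)$ survivors of window $i$. Hence $J$ contains at most $sm$ survivors. □

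*Proof of Theorem 1* The set of all matched crossings is $1$-sparse. Apply Lemma 6 with $m=8,64,\dots$, stopping at the first $m\ge n$. This takes $O(L)$ rounds. An entire line has at most $n^2\le m^2$ crossings, so it retains at most $8sn$ members at the end. For an absolute constant $C\ge1$, we obtain
$$X\le CL^2s^5n^3+CL^5X/s.$$
Setting $s=2CL^5$ gives $X=O(n^3L^{27})$. □

## 3 Counting Slab Sets

We now pass from crossings to subsets. A subset of a family of functions is a *lower set at $u$* if each of its members is strictly smaller at $u$ than each nonmember.

**Theorem 2** *Let $R$ and $B$ be any families of at most $n$ affine functions on $\mathbb{R}^2$, and let $h$ be an integer. There are $O(n^3\log^{27}(n+1))$ pairs $S\subseteq R$, $T\subseteq B$ with $|T|-|S|=h$ that are lower sets at a common point.*

*Proof* A small perturbation preserves every such pair, so assume that the input is generic. The points realizing a given pair form an open convex polygon. Each corner of this polygon is either an event or a crossing with ranks $|S|-1$ and $|T|-1$, and hence with gap $h$. (Here ranks are unshifted.) An event or crossing is a corner for $O(1)$ pairs. There are $O(n^3)$ events, and Theorem 1 bounds the crossings.

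A polygon without corners is the whole plane or has an entire line as an edge. The plane serves at most $n+1$ pairs, and each line serves $O(1)$. □

For example, associate with each site $x$ the function $|x|^2-2\langle u,x\rangle$. Theorem 2 then says that, for two sets of $n$ sites in the plane, the overlays of their order-$k$ Voronoi diagrams have $\widetilde O(n^3)$ regions in total over all $k$.

**Theorem 3** *For $1\le k<n$, any $n$ points in $\mathbb{R}^3$ have $O(n^2k\log^{27}(k+1))$ slab sets of size $n-k$. For $2\le k\le n/2$, some sets of $n$ points have $\Omega(n^2k)$.*

*Proof* Put $f_p(u)=y_p-\langle u,x_p\rangle$. A slab is described by a point $(u,c,w)\in\mathbb{R}^4$ with $w\ge0$, and it contains $p$ when $|f_p(u)-c|\le w$. Consider the $2n$ hyperplanes
$$w=c-f_p(u)\quad\text{(red)},\qquad w=f_p(u)-c\quad\text{(blue)}.$$
Widening the slabs slightly, represent each $(n-k)$-slab set by a point on none of these hyperplanes. Exactly $k$ hyperplanes pass above this point.

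By Matoušek's shallow cutting lemma [11], the region of $\mathbb{R}^4$ with at most $k$ hyperplanes above it can be covered by $O((n/k)^2)$ simplices, each with its interior crossed by at most $k$ hyperplanes. Fix one simplex, and let $R$ and $B$ be the functions of the red and blue hyperplanes crossing it. Each representative in the simplex gives lower sets
$$S=\{f\in R:f(u)<c-w\},\qquad T=\{f\in B:f(u)<c+w\}.$$
These determine its slab set. Moreover, $|S|+|B\setminus T|$ is the same for all representatives in the simplex. By Theorem 2, the simplex contains $O(k^3\log^{27}(k+1))$ representatives. This proves the upper bound.

For the lower bound, take a large $M$ and the points
$$(i,0,i^2-M),\ \ 1\le i\le\lceil n/2\rceil,\qquad (0,j,M-j^2),\ \ 1\le j\le\lfloor n/2\rfloor.$$
A suitable $u_1\in[0,2n]$ gives any prescribed interval of indices $i$ the smallest values of $f_p(u)$. Independently, a suitable $u_2\in[-2n,0]$ gives any prescribed interval of indices $j$ the largest values. Removing one interval from each half therefore leaves a slab set. For each of the $\Omega(k)$ integers $q\in[k/3,2k/3]$, there are $\Omega(n^2)$ pairs of intervals of lengths $q$ and $k-q$. □

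## 4 Exact Algorithms

Theorem 1 allows the levels mentioned in the introduction to be traced one at a time, in the manner of Edelsbrunner and Welzl [8]. We work on a real RAM. General position here means that the lines $\{f_p=f_q\}$ exist and are generic in the sense of Sect. 2.

**Theorem 4** *Given $n$ points in general position in $\mathbb{R}^3$ and $4\le h<n$, the LTS and LTA estimators can be computed deterministically in $\widetilde O(n^3)$ time and $O(n)$ space.*

*Proof* Fix an integer $j\ge0$. For each pair $p,q$, move along the line $f_p=f_q$. Maintain the $j$ smallest positive functions among the $f_r-f_p$, or all the positive ones if there are fewer than $j$.

This set changes at the $n-2$ events, which we sort in advance. It also changes when its upper envelope meets the lower envelope of the other positive functions. Storing both envelopes in the structure of Overmars and van Leeuwen [15], we find and process each change in polylogarithmic time and linear space.

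At a change of the second kind, two functions agree, and exactly $j-1$ others lie strictly between them and $f_p$. Let $R$ and $B$ be small independent generic perturbations of $\{f_p:p\in P\}$. Distinct changes of this kind become distinct crossings of gap $j+1$. By Theorem 1, the sweeps for all pairs take $\widetilde O(n^3)$ time together. The same holds for the $j$ negative functions nearest to zero.

For LTS, take $j=h-1$. Let $H$ be an $h$-slab set, and fix a slab defining it. Consider the slopes $u$ at which the functions of the points below, inside, and above that slab are strictly separated in this order. They form a nonempty open convex polygon other than the whole plane. At a generic point of one of its edges, $f_p=f_q$ for some $p\in H$ and $q\notin H$. There, $H\setminus\{p\}$ consists of the $h-1$ nearest functions on one side. Thus the sweeps visit every $h$-slab set, possibly more than once, if we adjoin each of $p$ and $q$ in turn.

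As in [13], we maintain the first and second moments of the current set, which give its least squares fit in constant time. We return the best fit among the visited sets of size $h$. This is optimal, because the LTS cost is continuous and, for a dense set of planes, the $h$ points of smallest absolute residual form a slab set.

For LTA, linear programming applied to an optimal inlier set shows that some optimal plane passes through three inliers $p,q,r$. Let $h^+$ and $h^-$ count the inliers strictly above and below it. Then $h^++h^-=h-3$, and optimality of the intercept gives $|h^+-h^-|\le3$. These inliers must be the nearest $h^+$ points above the plane and the nearest $h^-$ below it.

For each of the $O(1)$ possible splits, run the sweeps with $j=h^+$ on the positive side and $j=h^-$ on the negative side, maintaining the sums of the selected functions. At each event, record the resulting cost, leaving out the vanishing function, provided that both sides have enough points. Every recorded value is the cost of a plane on $h$ points. The optimum is recorded at the event $r$ on the line $f_p=f_q$. □

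## 5 Conclusions

For $2\le k\le n/2$, we have determined the maximum number of $(n-k)$-slab sets in $\mathbb{R}^3$ up to a polylogarithmic factor. In particular, the superpolylogarithmic excess that Tóth found for halfplanes does not occur for slabs in space. We have not optimized the exponent $27$. Our argument loses at least a cubic number of crossings at each scale, and we do not know whether the true maximum is $O(n^3)$.

Our results are confined to three dimensions. It is natural to ask whether the number of $h$-slab sets in $\mathbb{R}^d$ is always $\widetilde O(n^d)$. For large $d$ this would require progress on $k$-sets. Replacing the two parabolas in Theorem 3 by two $j$-dimensional configurations multiplies their numbers of $k$-sets, up to a constant, in dimension $2j-1$. The case $d=7$ would thus give $\widetilde O(n^{7/2})$ $k$-sets in $\mathbb{R}^4$, improving on the recent bound $O(n^{15/4})$ [17]. This construction poses no such obstacle for $d=4$.
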